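\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Icom}{I_{\mathrm{com}}}
\newcommand{\Iobs}{I_{\mathrm{obs}}}
\newcommand{\rmom}{\rho_{\mathrm{mom}}}
\newcommand{\rtan}{\rho_{\mathrm{tan}}}

\title[Exact Speed Limits for the Spectral Accelerators of EM]
{Exact Speed Limits for the Spectral Accelerators of Expectation-Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

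\begin{document}

\subjclass[2020]{Primary 65B99, 62F10; Secondary 65F10, 15A29, 41A10}
\keywords{EM algorithm, relaxation operator, momentum, Geo-Adaptive
accelerator, inverse eigenvalue problem, incomplete polynomials}

\begin{abstract}
Wang recently proposed two accelerators for the
expectation--maximization (EM) algorithm, each with one free scalar per
iteration. The G-Accelerator extrapolates before the EM step and has local
contraction factor $1-\sqrt\lambda$, where $\lambda$ is the spectral gap.
The Geo-Adaptive accelerator adds a tangent correction after the EM step.
We determine the best factor that each form admits under any choice of its
scalars.

The \textbf{tangent correction} is universal: it matches every polynomial
accelerator, including conjugate gradients, in every eigenmode at the cost
of one extra step. Its limit is therefore the Chebyshev factor
$1-2\sqrt\lambda+O(\lambda)$. The \textbf{G-Accelerator} cannot reach this
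factor. We compute its limit in closed form and find
$1-\sqrt{3\lambda}+O(\lambda)$. With coefficients in $[-1,1]$, neither form
improves on $1-\sqrt\lambda$ to leading order. The lower bounds hold in
Gaussian models, even for coefficients chosen with full knowledge of the
model.

The unclipped Geo-Adaptive rule falls far short of the limit of its form.
In one-parameter models with a small gap it locks into a two-cycle, and its
asymptotic speedup over EM tends to $3/2$.
\end{abstract}

\maketitle

\section{Introduction}

The expectation--maximization (EM) algorithm \cite{DLR} is slow when most
of the information about the parameter is missing. Near a nondegenerate
maximizer $\theta^*$, the EM map $T$ contracts by the factor $1-\lambda$,
where $\lambda$ is the smallest eigenvalue of the relaxation operator
\[
\cG=I-DT(\theta^*).
\]

Wang \cite{Wang} builds two accelerators on this operator. The
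\textbf{G-Accelerator} applies $T$ at an extrapolated point and attains the
factor $1-\sqrt\lambda$, which is optimal for constant momentum. The
\textbf{Geo-Adaptive} accelerator applies $T$ first and then corrects along
the previous step. It is the faster method in most of the experiments of
\cite{Wang}, but no rate is proved for it. Both leave the EM step unscaled
and choose one scalar per iteration.

This paper asks how far a better choice of that scalar can improve each
method. With constant coefficients the two forms have the same optimal
factor. With varying coefficients they separate. Writing the best
worst-case factor as $1-c\sqrt\lambda+o(\sqrt\lambda)$, we find $c=\sqrt3$
for the G-Accelerator and $c=2$ for the tangent correction.

The main contribution is the construction behind the second value. Any $m$
eigenmodes can be annihilated in $m+1$ steps: one EM step, then $m-1$
corrections against the direction of travel, then one forward jump. The
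tangent correction thus stays within one step of every polynomial method.
The negative coefficients, the size of the jump and the extra step are all
shown to be necessary. Finally, we show that the online rule of
\cite{Wang} does not exploit this capacity.

\paragraph{Relation to prior work.}
Two-step methods that tune both the step length and the momentum attain the
Chebyshev factor \cite{GV,Polyak}, and with adaptive parameters they
reproduce conjugate-gradient-type iterations \cite{GTD}. That factor is
therefore not new in itself. The question here is which one-scalar form can
reach it. Optimal constant momentum for a given fixed-point map is studied
in \cite{DH,HY,Wang}. For varying coefficients, the best bounds we know of
on the local rate are the resulting $1\le c\le2$.

Goujaud et al.\ \cite{Cyc} vary the step length at fixed momentum. They
reduce the design of a cycle to a polynomial system, which they treat
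numerically beyond period two. We vary the other parameter and prove that
our system always has a real solution. Recent exact rates for fixed
tunings on smooth strongly convex functions \cite{Hernanz,PS} concern
global behaviour, which we do not study.

Two ingredients of the $\sqrt3$ bound are known. De Sterck, He and Krzysik
\cite[Proposition~2.3]{DHK} observed that the residual polynomials of
Anderson-type iterations accumulate powers of the iteration matrix. The
growth of such \emph{incomplete} polynomials was determined by Kemperman
and Lorentz \cite{KL} and Saff and Varga \cite{SV}; see also \cite{ST}.
We combine the two. Our main construction solves an inverse eigenvalue
problem. Degree arguments for such problems appear in Friedland
\cite{Friedland}, and a tridiagonal problem with prescribed signs is solved
in \cite{GS}. In our problem each unknown fixes a diagonal and an
off-diagonal entry at once.

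\paragraph{Organization of the paper.}
Section~\ref{sec:setup} defines the speed limits and states the results.
Sections~\ref{sec:tan}--\ref{sec:geo} treat the tangent correction, the
G-Accelerator and the Geo-Adaptive rule in turn.
Section~\ref{sec:conv} transfers the polynomial bounds to EM models, and
Section~\ref{sec:disc} discusses their scope. The main theorems are proved
in Appendix~\ref{app}.

\section{Setup and Main Results}\label{sec:setup}

\subsection{Framework and the two update forms}

Let $\ell$ be the observed log-likelihood on $\Theta\subset\bbR^d$, and let
$\Icom$ and $\Iobs=-\nabla^2\ell(\theta^*)$ be the complete and observed
information matrices at $\theta^*$.

\begin{assumption}[Regular maximizer]\label{ass}
The maps $T$ and $\ell$ are $C^2$ near $\theta^*$, with
$T(\theta^*)=\theta^*$ and $\nabla\ell(\theta^*)=0$. The matrix $\Icom$ is
positive definite, and $\cG=I-DT(\theta^*)=\Icom^{-1}\Iobs$ has its
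spectrum in $[\lambda,1]$, where $0<\lambda<1$.
\end{assumption}

We use the inner product defined by $\Icom$, for which $\cG$ is
self-adjoint. Put $\Delta_k=\theta_k-\theta_{k-1}$ and
$r_k=T(\theta_k)-\theta_k$. Both forms start with $\theta_1=T(\theta_0)$
and continue, for $k\ge1$, by
\begin{align}
\theta_{k+1}&=T(\theta_k+\beta_k\Delta_k)
 &&\text{(momentum form)},\label{eq:mom}\\
\theta_{k+1}&=T(\theta_k)+\beta_k\Delta_k
 &&\text{(tangent form)}.\label{eq:tan}
\end{align}
The G-Accelerator is \eqref{eq:mom} with
$\beta_k=(1-\sqrt\lambda)/(1+\sqrt\lambda)$. The tangent form is the
heavy-ball method with unit step. The update of \cite[Section~7]{Wang},
\begin{equation}\label{eq:geo}
\theta_{k+1}=T(\theta_k)+\gamma_k\langle r_k,u_k\rangle u_k,
\qquad u_k=\Delta_k/\|\Delta_k\|,
\end{equation}
is \eqref{eq:tan} with
$\beta_k=\gamma_k\langle r_k,\Delta_k\rangle/\|\Delta_k\|^2$, in any inner
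product. Conversely, every $\beta_k$ comes from a strength $\gamma_k$ unless
$\langle r_k,\Delta_k\rangle=0$ (see Remark~\ref{rem:strength}). A restart,
or a fallback to plain EM, is the choice $\beta_k=0$.

For fixed coefficients, the derivative of $\theta_0\mapsto\theta_n$ at
$\theta^*$ is $p_n(\cG)$. Here $p_0=1$, $p_1=1-t$, and
\begin{align}
p_{k+1}&=(1-t)\bigl[(1+\beta_k)p_k-\beta_kp_{k-1}\bigr]
 &&\text{(momentum form)},\label{eq:pmom}\\
p_{k+1}&=(1+\beta_k-t)p_k-\beta_kp_{k-1}
 &&\text{(tangent form)}.\label{eq:ptan}
\end{align}
In both cases $p_n(0)=1$.

\begin{definition}[Speed limit]
For a set $S\subset\bbR$ containing $0$, let
\[
E_n(S)=\inf_{\beta_1,\dots,\beta_{n-1}\in S}\ \max_{\lambda\le t\le1}|p_n(t)|,
\qquad \rho(S)=\lim_{n\to\infty}E_n(S)^{1/n}.
\]
We write $\rmom(S)$ and $\rtan(S)$ for the two forms.
\end{definition}

Joining two schedules by a zero coefficient multiplies their polynomials.
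Hence $E_{n+n'}\le E_nE_{n'}$, so the limit exists and equals
$\inf_nE_n^{1/n}$. Proposition~\ref{prop:transfer} shows that $\rho(S)$ is
the best worst-case factor on EM models, whether the coefficients are
fixed in advance or chosen adaptively.

\subsection{Main theorems}

\begin{theorem}[Universality of the tangent correction]\label{thm:univ}
Let $t_1,\dots,t_m\in(0,1)$ and $\Pi=t_1\cdots t_m$. There are real
coefficients
\[
\beta_1,\dots,\beta_{m-1}<0<\beta_m,\qquad |\beta_k|\le\Pi^{-1}+\sqrt{2m},
\]
for which the tangent form gives
\begin{equation}\label{eq:target}
p_{m+1}(t)=(1-\Pi t)\prod_{i=1}^m\Bigl(1-\frac t{t_i}\Bigr).
\end{equation}
Consequently, for every polynomial $q$ of degree at most $m$ with
$q(0)=1$, some real schedule satisfies $|p_{m+1}(t)|\le|q(t)|$ for all
$t\in[0,1]$.
\end{theorem}

\begin{theorem}[Exact speed limits]\label{thm:limits}
Let $0<\lambda<1$, and set
\[
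\xi=2\sqrt{\frac{\lambda}{3+\lambda}},\qquad
\rho_*=\frac{1-\xi}{1+\xi}\sqrt{\frac{2+\xi}{2-\xi}}
=1-\sqrt{3\lambda}+O(\lambda).
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item $\rtan(\bbR)=(1-\sqrt\lambda)/(1+\sqrt\lambda)$;
\item $\rmom(\bbR)=\rmom([0,1/\lambda])=\rho_*$;
\item $\rtan([0,\infty))\ge\rho_*$.
\end{enumerate}
\end{theorem}

By (iii), the tangent form needs negative coefficients to overtake the
momentum form. The next theorem describes the role of their size.

\begin{theorem}[Bounded coefficients]\label{thm:bounded}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For both forms, as $\lambda\to0$,
\[
1-\sqrt\lambda-O(\lambda^{2/3})\le\rho([-1,1])\le1-\sqrt\lambda .
\]
\item Let $1\le B\le3+2\sqrt2$, and put
\[
c=\tfrac12\bigl(B^{1/2}+B^{-1/2}\bigr),\quad
\varrho=\sqrt{1+(c^2-1)\lambda}-c\sqrt\lambda,\quad
\sigma=\frac{\varrho^2}{1-\lambda}<1.
\]
The momentum form with coefficients alternating between $B\sigma$ and
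$\sigma/B$ satisfies $\max_{[\lambda,1]}|p_n|=O(n\varrho^n)$.
\item Fix $\lambda$ and let $\kappa=2\log\bigl(2/(1+\sqrt\lambda)\bigr)$.
As $B\to\infty$,
\[
\frac{\log\rtan([-B,B])}{\log\rtan(\bbR)}=1-\frac{\kappa+o(1)}{\log B}.
\]
\end{enumerate}
\end{theorem}

Part (i) covers every damping or restart rule with momentum in $[-1,1]$.
Part (ii) shows that the threshold $1$ is sharp for the momentum form. The
case $B=1$ is the G-Accelerator, and $B=3+2\sqrt2$ gives the explicit
improvement $\sqrt{1+\lambda}-\sqrt{2\lambda}$. By part (iii), coming within
a small fraction $\varepsilon$ of the Chebyshev speed takes coefficients of
size $e^{(\kappa+o(1))/\varepsilon}$.

By \emph{Geo-Adaptive} we mean the rule summarized in
\cite[Section~7.4]{Wang}. After two EM steps it uses \eqref{eq:geo} with
\[
\gamma_k=\bigl(1-\|\Delta_k\|/\|\Delta_{k-1}\|\bigr)^{-1},\qquad k\ge2,
\]
and it falls back to $T(\theta_k)$ if the new point has a lower likelihood
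than $\theta_k$. Clipping is discussed in Section~\ref{sec:geo}.

\begin{theorem}[Two-cycle of the online rule]\label{thm:trap}
There is an absolute constant $\bar\lambda>0$ with the following property.
Let Assumption~\ref{ass} hold with $d=1$ and $\cG=\lambda<\bar\lambda$. For
every $\theta_0\ne\theta^*$ close enough to $\theta^*$, Geo-Adaptive is well
defined and never falls back, its strengths converge to a two-cycle, and
\[
\lim_{k\to\infty}|\theta_k-\theta^*|^{1/k}=1-\tfrac32\lambda+O(\lambda^2).
\]
\end{theorem}

\section{The Tangent Correction: An Inverse Eigenvalue Problem}
\label{sec:tan}

Let $\cP_m$ be the set of real polynomials of degree $m+1$ with leading
coefficient $(-1)^{m+1}$ and value $1$ at $0$. It is an affine space of
dimension $m$, and the roots of each member have product $1$. The
recurrence \eqref{eq:ptan} defines a polynomial map
\[
\Phi_m:\bbR^m\to\cP_m,\qquad \Phi_m(\beta_1,\dots,\beta_m)=p_{m+1},
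\]
with $\Phi_0=1-t$. Expanding along the last row shows that
\begin{equation}\label{eq:det}
\Phi_m(\beta)=\det(J-tI),
\end{equation}
where $J$ is the symmetric tridiagonal matrix with diagonal
$1,1+\beta_1,\dots,1+\beta_m$ and off-diagonal entries
$\sqrt{\beta_1},\dots,\sqrt{\beta_m}$. These entries are imaginary when the
coefficients are negative.

Let $\cA_m\subset\cP_m$ be the set of polynomials \eqref{eq:target}. Each
has $m$ roots in $(0,1)$ and one root greater than $1$, so
\begin{equation}\label{eq:sign}
(-1)^mP(1)>0\qquad(P\in\cA_m).
\end{equation}
Theorem~\ref{thm:univ} says that the constraint on the product of the roots
is the only obstacle, and that one extra root absorbs it. The proof counts
real solutions modulo $2$ and rests on three facts.

\begin{lemma}[Structure of the coefficient map]\label{lem:phi}
Let $m\ge1$ and $\beta\in\bbR^m$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau_0,\dots,\tau_m$ are the roots of $\Phi_m(\beta)$, then
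\[
\sum_{k=1}^m(\beta_k+1)^2=m+\sum_{i=0}^m(\tau_i-1)^2 .
\]
In particular, $\Phi_m$ is proper.
\item If $\beta_j=0$, then
$\Phi_m(\beta)=\Phi_{j-1}(\beta_1,\dots,\beta_{j-1})\,
\Phi_{m-j}(\beta_{j+1},\dots,\beta_m)$, and $\Phi_m(\beta)\notin\cA_m$.
\item For $m\ge2$ we have $\Phi_m(\beta)(1)=\beta_1\beta_mK$, where $K$ is a
polynomial in $\beta_2,\dots,\beta_{m-1}$, and $(-1)^{m-1}K>0$ when these
are all negative. For $m\ge1$, if every $\beta_k$ is negative, then
$\Phi_m(\beta)\notin\cA_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The trace of $(J-I)^2$ equals both $\sum_k(\beta_k^2+2\beta_k)$ and
$\sum_i(\tau_i-1)^2$. Roots are bounded on bounded subsets of $\cP_m$, so
preimages of bounded sets are bounded.

(b) A zero coefficient restarts the recurrence, which gives the
factorization. Each factor has root product $1$, and hence a root of
modulus at least $1$. A member of $\cA_m$ has only one such root.

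(c) At $t=1$ the recurrence is $p_{k+1}=\beta_k(p_k-p_{k-1})$, with
$p_1=0$ and $p_2=-\beta_1$. Thus $p_k(1)=-\beta_1v_k$, where $v_1=0$,
$v_2=1$ and $v_{k+1}=\beta_k(v_k-v_{k-1})$. This gives the formula with
$K=v_{m-1}-v_m$. If $\beta_2,\dots,\beta_{m-1}<0$, induction gives
$(-1)^kv_k>0$ for $2\le k\le m$, and the sign of $K$ follows. If all
coefficients are negative, then $(-1)^{m-1}\Phi_m(\beta)(1)>0$, also when
$m=1$. This is incompatible with \eqref{eq:sign}.
\end{proof}

\begin{remark}[Short schedules]
For $m=1$ the solution is $\beta_1=(1-t_1)^2/t_1$. For $m=2$, put
$t_3=1/(t_1t_2)$. Then $\beta_1<0<\beta_2$ are the roots of
\[
\beta^2-(t_1+t_2+t_3-3)\beta+(1-t_1)(1-t_2)(1-t_3)=0 .
\]
\end{remark}

\section{Momentum Acceleration: The Limit of the G-Accelerator}
\label{sec:mom}

In the momentum form every step ends with an application of $T$.
Induction in \eqref{eq:pmom} gives the observation of \cite{DHK}:
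\begin{equation}\label{eq:div}
(1-t)^{\lceil n/2\rceil}\ \text{ divides }\ p_n .
\end{equation}
Half of the roots are therefore spent on the fastest mode. The other half
can be placed freely in $(0,1)$, because a restart followed by the
coefficient $\beta$ multiplies the polynomial by
\begin{equation}\label{eq:pair}
(1-t)\bigl(1-(1+\beta)t\bigr).
\end{equation}
The resulting extremal problem is classical \cite{KL,SV,ST}. We include a
proof in the normalization that we need.

\begin{lemma}[Incomplete polynomials]\label{lem:inc}
If $p=(1-t)^mq$ with $\deg q\le m$ and $q(0)=1$, then
$\max_{[\lambda,1]}|p|\ge\rho_*^{2m}$. There are such polynomials, with $q$
having $m$ roots in $[\lambda,1)$, for which
$\max_{[\lambda,1]}|p|^{1/(2m)}\to\rho_*$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Use the variable $z=(1-t)/(1-\lambda)$. It sends $[\lambda,1]$ to $[0,1]$
and $t=0$ to $z_0=1/(1-\lambda)$. With the principal square root, the
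function
\[
W(z)=\frac1z\sqrt{\frac{z-1/4}{z-1}}
\]
is analytic off $\{0\}\cup[\frac14,1]$ and has residue $\frac12$ at $0$.
Cauchy's formula gives
\[
W(z)=\frac1{2z}+\int_{1/4}^1\frac{d\nu(s)}{z-s},\qquad
d\nu(s)=\frac1{\pi s}\sqrt{\frac{s-1/4}{1-s}}\,ds .
\]
Since $zW(z)\to1$ at infinity, $\nu$ has mass $\frac12$. The potential
\[
V(z)=\tfrac12\log|z|+\int\log|z-s|\,d\nu(s)
\]
is continuous off $0$, and its derivative along the real axis is
$\operatorname{Re}W$. This is positive on $(0,\frac14)$ and zero on
$(\frac14,1)$. Hence $V\le V(1)$ on $[0,1]$, with equality on
$[\frac14,1]$. The substitution $y^2=(z-1)/(z-\frac14)$ yields
\[
V(z_0)-V(1)=\int_1^{z_0}W(z)\,dz
=\int_0^\xi\Bigl(\frac2{1-y^2}-\frac2{4-y^2}\Bigr)dy=-\log\rho_* .
\]

\textbf{Lower bound.} In $\log|p|-2mV$ the terms $m\log|z|$ cancel. This
function is subharmonic off $[\frac14,1]$ and bounded above at infinity.
The maximum principle at $z_0$ gives
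$-2mV(z_0)\le\log\max_{[\lambda,1]}|p|-2mV(1)$, as required.

\textbf{Upper bound.} Let $s_1,\dots,s_m\in[\frac14,1]$ be equally spaced
quantiles of $2\nu$. Put $R_m(z)=z^m\prod_j(z-s_j)$ and
$p=R_m/R_m(z_0)$. Weak convergence gives
$\frac1{2m}\log R_m(z_0)\to V(z_0)$. The kernel $\log|z-s|$ is upper
semicontinuous and bounded above on $[0,1]^2$, so
$\limsup\frac1{2m}\log|R_m(z_m)|\le V(z)$ whenever $z_m\to z$ in $[0,1]$.
Applying this along subsequences of maximizers gives
$\limsup\frac1{2m}\log\max_{[0,1]}|R_m|\le V(1)$.
\end{proof}

The gap between the two forms is larger when exact termination is required.

\begin{corollary}[Finite termination]\label{cor:finite}
Let $T$ be affine, let $\cG$ have $d$ distinct eigenvalues in $(0,1)$, and
let $\theta_0-\theta^*$ have a nonzero component in each eigenspace. The
least number of steps in which $\theta^*$ can be reached is $d+1$ for the
tangent form and $2d$ for the momentum form.
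\end{corollary}

\begin{proof}
The polynomial $p_n$ must vanish at all $d$ eigenvalues.
Theorem~\ref{thm:univ} and \eqref{eq:pair} achieve this with the stated
lengths. In the tangent form the roots have product $1$, so $n\ge d+1$. In
the momentum form \eqref{eq:div} gives $\lfloor n/2\rfloor\ge d$.
\end{proof}

\section{The Geo-Adaptive Accelerator: Feedback in the Gap Estimate}
\label{sec:geo}

Along a plain EM trajectory, the ratio of consecutive step lengths
estimates $1-\lambda$. Along a corrected trajectory it also reflects the
ratio of the two previous corrections, and for small $\lambda$ this second
effect dominates.

Let $d=1$ and $\Gamma_k=1+\gamma_k$, with $\Gamma_0=\Gamma_1=1$. Then
\eqref{eq:geo} reads $\Delta_{k+1}=\Gamma_kr_k$. If $\epsilon_k$ is the mean
of $1-T'$ between $\theta_k$ and $\theta_{k+1}$, then
$r_{k+1}=(1-\epsilon_k\Gamma_k)r_k$. As long as there is no fallback,
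\begin{equation}\label{eq:Gamma}
\Gamma_k=\phi\Bigl(\bigl|\Gamma_{k-1}
(\Gamma_{k-2}^{-1}-\epsilon_{k-2})\bigr|\Bigr),
\qquad \phi(v)=\frac{2-v}{1-v}.
\end{equation}
The gap enters only through the small terms $\epsilon_k$.

\begin{lemma}[An attracting two-cycle]\label{lem:box}
Let $Q=[2.25,2.5]\times[0.58,0.69]$, and define
$F_{\epsilon,\epsilon'}(a,b)=(a',b')$ by
\[
a'=\phi\bigl(b(a^{-1}-\epsilon)\bigr),\qquad
b'=\phi\bigl(a'(b^{-1}-\epsilon')\bigr).
\]
There is $\bar\epsilon>0$ such that, for
$\epsilon,\epsilon'\in[0,\bar\epsilon]$, this map sends $Q$ into itself and
is a $0.99$-contraction for the maximum norm of $(\log a,\log b)$. The fixed
point of $F_{0,0}$ is $\bigl(\frac{3+\sqrt3}2,\frac{3-\sqrt3}2\bigr)$.
\end{lemma}

\begin{proof}
First let $\epsilon=\epsilon'=0$. On $Q$ we have $v:=b/a\in[0.232,0.307]$,
so $a'\in[2.30,2.45]$. The ratio
\[
w:=\frac{a'}b=\frac2b+\frac1{a-b}
\]
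decreases in both $a$ and $b$ on $Q$. Hence $w\in[3.45,4.05]$ and
$b'\in[0.59,0.68]$. Thus $Q$ is mapped into its interior.

Put $e(v)=v\phi'(v)/\phi(v)=v/((1-v)(2-v))$. On the ranges above,
$0<e(v)<0.27$ and $0<e(w)<0.98$. The Jacobian in logarithmic coordinates is
\[
\begin{pmatrix}-e(v)&e(v)\\ -e(w)e(v)&-e(w)(1-e(v))\end{pmatrix}.
\]
Its absolute row sums are $2e(v)$ and $e(w)$, both below $0.98$. By
compactness, both conclusions persist for small $\epsilon,\epsilon'$.
Finally, $\phi(2\mp\sqrt3)=(3\pm\sqrt3)/2$, and these two values have ratio
$2+\sqrt3$.
\end{proof}

The cycle advances by three EM steps in two iterations, which explains the
constant $3/2$ in Theorem~\ref{thm:trap}.

\begin{remark}[Clipping]
Wang also recommends clipping the estimate in practice.
Theorem~\ref{thm:trap} does not cover that variant and does not contradict
the five-parameter experiments of \cite{Wang}. If
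$0\le\gamma_k\le\gamma_{\max}$, however, each step in one dimension is at
most $1+\gamma_{\max}$ times the EM step. A fixed cap therefore also keeps
the speedup bounded as $\lambda\to0$.
\end{remark}

\section{Convergence Analysis: From Polynomials to EM Models}
\label{sec:conv}

\subsection{Attainability and lower bounds}

\begin{proposition}[Meaning of the speed limit]\label{prop:transfer}
Fix one of the two forms, a set $S\ni0$, and $\lambda\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\varrho\in(\rho(S),1)$ there is a periodic schedule in $S$,
independent of the model, such that
$\|\theta_k-\theta^*\|=O(\varrho^k)$ for every model satisfying
Assumption~\ref{ass} and every $\theta_0$ near $\theta^*$. The likelihood
does not decrease from the start of one period to the start of the next.
\item For every $N$ there are a Gaussian model of dimension $N+1$ satisfying
Assumption~\ref{ass}, and starting points arbitrarily close to $\theta^*$,
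such that for all $\beta_k\in S$ and all $n\le N$,
\[
\|\theta_n-\theta^*\|\ge\frac{\rho(S)^n}{\sqrt{2n+1}}\,
\|\theta_0-\theta^*\|>0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part (i).} Choose $n$ and coefficients with
$\max_{[\lambda,1]}|p_n|<\varrho^n$, and restart every $n$ steps. The map
$\theta_0\mapsto\theta_n$ is $C^1$, fixes $\theta^*$, and has derivative
$p_n(\cG)$ there. It is therefore a $\varrho^n$-contraction near $\theta^*$.
The intermediate iterates are Lipschitz functions of the start of the
period, which gives the rate. The matrix $p_n(\cG)$ is also a strict
contraction in the $\Iobs$-norm, so the last claim follows from the
second-order expansion of $\ell$.

\textbf{Part (ii).} Let $t_0,\dots,t_N\in(\lambda,1)$ be the Chebyshev nodes
of $[\lambda,1]$. Take latent data $z\sim\mathcal N(\theta,I)$ and observed
data $x\mid z\sim\mathcal N(z,\operatorname{diag}(t_i^{-1}-1))$, and observe
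$x=0$. Then $\Icom=I$, $\theta^*=0$, and $T(\theta)_i=(1-t_i)\theta_i$.
Start at a nonzero multiple of $(1,\dots,1)$. Let $a_0,\dots,a_n$ be the
coefficients of $p_n$ in the Chebyshev basis of $[\lambda,1]$. Discrete
orthogonality and the Cauchy--Schwarz inequality give
\[
\frac{\|\theta_n\|^2}{\|\theta_0\|^2}
=a_0^2+\frac12\sum_{j=1}^na_j^2
\ge\frac{(\sum_j|a_j|)^2}{2n+1}
\ge\frac{E_n(S)^2}{2n+1}\ge\frac{\rho(S)^{2n}}{2n+1}.\qedhere
\]
\end{proof}

The model in (ii) is fixed before the coefficients are chosen. The bound
therefore covers randomized rules, exact line searches and safeguards, and
any amount of spectral estimation used to select the coefficients.

\begin{remark}[Implementation by strengths]\label{rem:strength}
Suppose $\lambda_{\max}(\cG)<1$ and \eqref{eq:geo} uses the
$\Icom$-inner product. Then the rate in (i) for $S=\bbR$ is attained by real
strengths $\gamma_k$. Indeed, after a plain EM step from a point near but
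different from $\theta^*$, we have $r_k=(I-\cG)\Delta_k+o(\|\Delta_k\|)$,
so $\langle r_k,\Delta_k\rangle>0$. Later in the period, the second
derivative of $\langle r_k,\Delta_k\rangle$ in $\beta_{k-1}$ is
\[
-2\langle\cG\Delta_{k-1},\Delta_{k-1}\rangle+o(\|\Delta_{k-1}\|^2)<0 .
\]
An arbitrarily small change of $\beta_{k-1}$ thus makes the inner product
nonzero. The contraction in (i) is uniform under such changes.
\end{remark}

\subsection{Comparison of the two forms}

Table~\ref{tab} collects the results for small $\lambda$.

\begin{table}[htbp]
\centering
\caption{The constant $c$ in the best factor
$1-c\sqrt\lambda+o(\sqrt\lambda)$.}\label{tab}
\begin{tabular}{@{}lccl@{}}
\toprule
Coefficients & Momentum form & Tangent form & Source\\
\midrule
constant & $1$ & $1$ & \cite{Wang,Polyak}\\
arbitrary in $[-1,1]$ & $1$ & $1$ & Theorem~\ref{thm:bounded}\\
arbitrary in $[0,\infty)$ & $\sqrt3$ & at most $\sqrt3$
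 & Theorem~\ref{thm:limits}\\
arbitrary real & $\sqrt3$ & $2$ & Theorem~\ref{thm:limits}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

\subsection{How far the accelerators can be improved}

For a small gap, a better choice of momentum speeds up the G-Accelerator by
a factor of $\sqrt3$ and no more. A factor of $\sqrt2$ is already available
from two alternating values. Moving the correction after the EM step raises
the possible gain to $2$, which no polynomial method exceeds. The schedules
that approach these limits require only $\lambda$, as the G-Accelerator
does.

\subsection{Scope and open problems}

The results are local and assume exact arithmetic. The proof of
Theorem~\ref{thm:univ} establishes existence and does not supply an
efficient algorithm for large $m$. Short blocks do suffice to separate the
two forms: blocks with $m$ prescribed roots give $c\ge2m/(m+1)$, which
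exceeds $\sqrt3$ for $m=7$.

Our schedules may lower the likelihood inside a period, so a safeguard must
be applied to whole periods. We do not know the limits under monotonicity
at every step. The exact limit of the tangent form with nonnegative
coefficients also remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:univ} (Universality)}

Let
\[
O_m=\{\beta\in\bbR^m:\beta_1,\dots,\beta_{m-1}<0<\beta_m\}.
\]
Since $\Phi_m$ is proper, the Brouwer degree of $\Phi_m$ on $O_m$ is defined
and locally constant on $\cP_m\setminus\Phi_m(\partial O_m)$. At a regular
value its parity is that of the number of preimages in $O_m$, and it
vanishes at points with no preimage \cite[Chapter~1]{Deimling}. The set
$\cA_m$ is a continuous image of $(0,1)^m$, so it is connected. By
Lemma~\ref{lem:phi}(b) it misses $\Phi_m(\partial O_m)$. The degree is
therefore constant on $\cA_m$. We show by induction that it is odd.

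For $m=1$, the map $\Phi_1(\beta_1)=t^2-(2+\beta_1)t+1$ is an affine
bijection that sends $O_1$ onto $\cA_1$.

Let $m\ge2$. The members of $\cA_{m-1}$ with distinct roots form a nonempty
open subset of $\cP_{m-1}$. By Sard's theorem, one of them, $P'$, is a
regular value of $\Phi_{m-1}$. By induction, the finite set
$X=\Phi_{m-1}^{-1}(P')\cap O_{m-1}$ has odd cardinality. Put
$P_0=(1-t)P'$.

\medskip\noindent
\textbf{The preimages of $P_0$ in $\overline{O}_m$ are the points
$(0,\beta')$ with $\beta'\in X$.}
These points are preimages by Lemma~\ref{lem:phi}(b). Conversely, let
$\beta\in\overline O_m$ be a preimage. Since $P_0(1)=0$,
Lemma~\ref{lem:phi}(c) shows that some $\beta_j$ vanishes. Factor $P_0$ as
in Lemma~\ref{lem:phi}(b). One factor does not contain the unique root
greater than $1$. Its roots lie in $(0,1]$ and have product $1$, so they all
equal $1$. As $1$ is a simple root of $P_0$, this factor is $1-t$.

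Hence $j\in\{1,m\}$, and $\Phi_{m-1}$ maps the remaining $m-1$ coefficients
to $P'$. They are nonzero by Lemma~\ref{lem:phi}(b). If $j=m$, they are all
negative, contrary to Lemma~\ref{lem:phi}(c). So $j=1$ and
$(\beta_2,\dots,\beta_m)\in X$.

\medskip\noindent
\textbf{These preimages are regular points.}
On the hyperplane $\beta_1=0$ we have $\Phi_m=(1-t)\Phi_{m-1}$. At
$(0,\beta')$, the differential of $\Phi_m$ therefore maps this hyperplane
isomorphically onto the tangent space of
\[
\{P\in\cP_m:P(1)=0\}=(1-t)\cP_{m-1}.
\]
By Lemma~\ref{lem:phi}(c), the derivative of $\Phi_m(\beta)(1)$ in
$\beta_1$ is $\beta_mK\ne0$. The differential is thus invertible.

\medskip\noindent
\textbf{Moving the root into $(0,1)$.}
Choose disjoint neighbourhoods of the points $(0,\beta')$ on which $\Phi_m$
is a diffeomorphism and $\beta_2,\dots,\beta_m$ keep their signs. Every $P$
close enough to $P_0$ has exactly one preimage in each neighbourhood. By
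properness it has no other preimage in $\overline O_m$.

We can take such a $P$ in $\cA_m$, by moving the root $1$ slightly to the
left and adjusting the large root. At each of its preimages in these
neighbourhoods, $P(1)=\beta_1\beta_mK$. Here $P(1)$ has sign $(-1)^m$ by
\eqref{eq:sign}, and $\beta_mK$ has sign $(-1)^{m-1}$. So $\beta_1<0$.
Thus $P$ has exactly $|X|$ preimages in $O_m$, all regular, and the degree
is odd.

This proves \eqref{eq:target}. Lemma~\ref{lem:phi}(a) gives
$(\beta_k+1)^2\le2m+(\Pi^{-1}-1)^2$, and so
$|\beta_k|\le\Pi^{-1}+\sqrt{2m}$.

\medskip\noindent
\textbf{Domination.}
Write $q(t)=\prod_{i=1}^m(1-w_it)$ with $w_i\in\mathbb C$, and put
$\tilde w_i=\max\{\operatorname{Re}w_i,1\}$. Then
$|1-\tilde w_it|\le|1-w_it|$ on $[0,1]$. Each factor with $\tilde w_i=1$ is
a plain EM step. The other factors, if there are any, are produced together
by \eqref{eq:target}. This takes one extra step and adds the factor
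$1-\Pi t\in[0,1]$. If there are none, take one extra EM step.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:limits} (Exact speed limits)}

Let $C_n$ be the Chebyshev polynomial of degree $n$, and put
\[
x(t)=\frac{1+\lambda-2t}{1-\lambda},\qquad
g=\log\frac{1+\sqrt\lambda}{1-\sqrt\lambda},
\]
so that $C_n(x(0))=\cosh ng$.

\medskip\noindent
\textbf{Part (i).} Among polynomials of degree at most $n$ with value $1$ at
$0$, the least maximum modulus on $[\lambda,1]$ is $1/\cosh ng$, attained by
$C_n(x(t))/\cosh ng$ \cite{GV}. With Theorem~\ref{thm:univ} this gives
\[
\frac1{\cosh ng}\le E_n(\bbR)\le\frac1{\cosh((n-1)g)} .
\]
Hence $\rtan(\bbR)=e^{-g}$.

\medskip\noindent
\textbf{Part (ii).} By \eqref{eq:div} and Lemma~\ref{lem:inc},
$E_{2m}(\bbR)\ge\rho_*^{2m}$. The asymptotically extremal polynomials of
that lemma are products of factors \eqref{eq:pair}. A root
$t_j\in[\lambda,1)$ needs the coefficient $1/t_j-1\in(0,1/\lambda)$.
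Hence $\rmom([0,1/\lambda])\le\rho_*$.

\medskip\noindent
\textbf{Part (iii).} Let $n=2m$ and $\beta_k\ge0$. The matrix $J$ of
\eqref{eq:det}, now of order $2m$, is real symmetric. Its principal
submatrix on alternate indices is diagonal, of order $m$, with entries at
least $1$. By interlacing, $p_{2m}$ has at least $m$ roots $\tau\ge1$.
Replacing $m$ such factors $1-t/\tau$ by $1-t$ does not increase the modulus
on $[0,1]$. Lemma~\ref{lem:inc} then gives
$\max_{[\lambda,1]}|p_{2m}|\ge\rho_*^{2m}$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bounded} (Bounded coefficients)}

By Schur triangularization, a bounded family of $2\times2$ matrices with
spectral radii at most $\varrho>0$ has $n$th powers of norm
$O(n\varrho^n)$, uniformly. We use this for the upper bounds in (i) and
(ii), and begin with (ii).

\medskip\noindent
\textbf{Part (ii).} Put $L=B+1/B=4c^2-2\in[2,6]$ and
$z=(1-t)/(1-\lambda)\in[0,1]$. The definition of $\sigma$ gives
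$\sigma+\sigma^{-1}+L=(L+2)/(1-\lambda)$. With $\mu=1-t$, the product of two
consecutive transfer matrices of \eqref{eq:pmom} has
\begin{align*}
\text{trace}&=\mu^2(1+L\sigma+\sigma^2)-\mu L\sigma
=\varrho^2\bigl((L+2)z^2-Lz\bigr),\\
\text{determinant}&=\mu^2\sigma^2=\varrho^4z^2 .
\end{align*}
Its eigenvalues have modulus at most $\varrho^2$ provided that
$|(L+2)z^2-Lz|\le1+z^2$. This condition amounts to
\[
(1-z)\bigl((L+1)z+1\bigr)\ge0
\quad\text{and}\quad (L+3)z^2-Lz+1\ge0 .
\]
The first inequality holds on $[0,1]$. The second holds because its
discriminant is $(L-6)(L+2)\le0$.

\medskip\noindent
\textbf{Part (i), upper bound.} For the momentum form take $B=1$ in (ii).
For the tangent form take $\beta=(1-\sqrt\lambda)^2$. Then
$|1+\beta-t|\le2\sqrt\beta$ on $[\lambda,1]$, so both characteristic roots
of \eqref{eq:ptan} have modulus $\sqrt\beta$.

\medskip\noindent
\textbf{Part (i), growth estimate.} Let $|\beta_k|\le1$, let $s>0$, and let
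$t$ be complex with $|t|\le s^2$. Put $\delta_k=p_k-p_{k-1}$ and
$\delta_0=0$. In both forms,
\[
|p_{k+1}|\le(1+s^2)(|p_k|+|\delta_k|),\qquad
|\delta_{k+1}|\le s^2|p_k|+(1+s^2)|\delta_k| .
\]
So $|p_k|+|\delta_k|/s$ grows by a factor of at most $(1+s)(1+s^2)$ per
step, and
\begin{equation}\label{eq:growth}
|p_n(t)|\le e^{n(s+s^2)} .
\end{equation}

\medskip\noindent
\textbf{Part (i), lower bound.} We use a local Phragm\'en--Lindel\"of
argument. Put $a=\sqrt\lambda$ and $R=a^{1/3}$, and assume $R<\frac12$.
Suppose $\max_{[\lambda,1]}|p_n|=e^{-n\eta}$ with $\eta>0$. The function
\[
U(\zeta)=\frac1n\log|p_n(\lambda+\zeta^2)|-(1+2R)\operatorname{Im}\zeta
\]
is subharmonic. It satisfies $U\le-\eta$ on $[-R,R]$ and
$U(ia)=-(1+2R)a$. Taking $s=|\zeta|+a$ in \eqref{eq:growth} gives
\[
U(\zeta)\le(1+2R)(|\zeta|-\operatorname{Im}\zeta)+2a
\qquad(|\zeta|\le R).
\]
In the upper half-disc of radius $b$, the harmonic measure of the arc is
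\[
\omega_b(\zeta)=\frac2\pi\arg\frac{b+\zeta}{b-\zeta}\le\frac{2|\zeta|}b .
\]

Consider either upper quarter-disc of radius $R$. We have $U\le2a$ on its
straight sides and $U\le2a+2R$ on its arc. The harmonic measure of that arc
is $\omega_{R^2}(\zeta^2)$ in the first quadrant, and the second quadrant
is symmetric. Hence
\[
U(\zeta)\le2a+4|\zeta|^2/R
\]
on the whole upper half-disc. In particular, $U\le6a$ on the upper
semicircle $|\zeta|=R^2$.

Now apply the maximum principle in the half-disc of radius $R^2$, where
$\omega:=\omega_{R^2}(ia)\le2R$. It gives
$-(1+2R)a\le-\eta(1-\omega)+6a\omega$. Therefore
\[
\eta\le a\,\frac{1+14R}{1-2R}=\sqrt\lambda+O(\lambda^{2/3}),
\]
uniformly in $n$ and in the schedule.

\medskip\noindent
\textbf{Part (iii).} Put $h=(1-\lambda)/4$, so that $he^g=e^{-\kappa}$.

Let $|\beta_k|\le B$ with $B$ large, and write
$\max_{[\lambda,1]}|p_n|=e^{-n\eta}$. By Gershgorin's theorem and
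\eqref{eq:det}, all roots of $p_n$ have modulus at most
$1+B+2\sqrt B\le4B$. The leading coefficient is $\pm1$, so
$|p_n(t)|\le(|t|+4B)^n$. Substitute
\[
t=\frac{1+\lambda}2-h\Bigl(w+\frac1w\Bigr),\qquad
1\le|w|\le e^\Lambda,\qquad \Lambda=\log(B\log B).
\]
The circle $|w|=1$ corresponds to $[\lambda,1]$, and $w=e^g$ corresponds to
$t=0$. The subharmonic function $\frac1n\log|p_n|$ is at most $-\eta$ on the
inner circle. On the outer circle it is at most
$\log(he^\Lambda+2+4B)=\Lambda+\log h+o(1)$. Comparison with an affine
function of $\log|w|$, at $w=e^g$, gives
\[
0\le-\eta(\Lambda-g)+g\bigl(\Lambda+\log h+o(1)\bigr).
\]
Hence $\eta/g\le1-(\kappa+o(1))/\log B$, uniformly in $n$.

For the converse let $m=\lfloor\kappa^{-1}\log(B/2)\rfloor$. Since
$C_{mN}=C_N\circ C_m$, the roots of $C_{mN}(x(t))$ fall into $N$ groups.
Each group consists of the $m$ solutions in $(\lambda,1)$ of
$C_m(x(t))=y$, for a root $y$ of $C_N$. The leading coefficient of
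$C_m(x(t))$ has modulus $\frac12h^{-m}$, so the product of a group is
\[
2h^m(\cosh mg-y)\ge e^{-\kappa m}(1-e^{-mg})^2 .
\]
For large $B$, Theorem~\ref{thm:univ} realizes each group in $m+1$ steps
with coefficients of modulus at most $2e^{\kappa m}\le B$. Joining the $N$
schedules gives $E_{N(m+1)}([-B,B])\le1/\cosh(mNg)$. Letting $N\to\infty$,
\[
\frac{-\log\rtan([-B,B])}{g}\ge\frac m{m+1}=1-\frac{\kappa+o(1)}{\log B}.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:trap} (Two-cycle)}

\noindent
\textbf{The initial steps.} First put $\epsilon_k=\lambda$ for all $k$ in
\eqref{eq:Gamma}. Then
\[
\Gamma_2=\frac{1+\lambda}\lambda,\qquad
\Gamma_3=\frac{1-2\lambda-\lambda^2}{1-\lambda-\lambda^2},\qquad
\Gamma_4=\phi\Bigl(\frac{\lambda^2\Gamma_3}{1+\lambda}\Bigr)
=2+\lambda^2+O(\lambda^3).
\]
Since $\Gamma_3^{-1}-\lambda=1+2\lambda^2+O(\lambda^3)$, we get
\[
\Gamma_5=\phi\bigl(2+5\lambda^2+O(\lambda^3)\bigr)=5\lambda^2+O(\lambda^3).
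\]
As $\lambda\to0$, the values $\Gamma_6,\dots,\Gamma_{13}$ therefore tend to
\[
2,\quad1,\quad3,\quad\frac12,\quad\frac{11}5,\quad\frac{12}{17},\quad
\frac{314}{127},\quad\frac{1145}{1907}.
\]
The last pair lies in the interior of $Q$. Choose
$\bar\lambda<\min\{\bar\epsilon/2,1/5\}$ so small that, for
$\lambda<\bar\lambda$, all these values are defined,
$(\Gamma_{12},\Gamma_{13})$ lies in the interior of $Q$, and
$0<|1-\lambda\Gamma_k|<1$ for $k\le13$.

Now fix a model with $\lambda<\bar\lambda$ and let $\theta_0\to\theta^*$.
By induction on $k\le13$, the iterates tend to $\theta^*$, the $\epsilon_k$
tend to $\lambda$, and the $\Gamma_k$ tend to the values just described.
The ratio $(\theta_{k+1}-\theta^*)/(\theta_k-\theta^*)$ tends to
$1-\lambda\Gamma_k$. Since
\[
\ell(\theta)=\ell(\theta^*)-\tfrac12\Iobs(\theta-\theta^*)^2(1+o(1)),
\]
each of these steps increases $\ell$ once $\theta_0$ is close enough to
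$\theta^*$. So there is no fallback, no iterate equals $\theta^*$, and
$(\Gamma_{12},\Gamma_{13})\in Q$.

\medskip\noindent
\textbf{The remaining steps.} Work in an interval around $\theta^*$ on which
$1-T'\in[\lambda/2,2\lambda]$ and $\ell$ is strictly concave. A step with
$\Gamma_k\in[0.58,2.5]$ multiplies $\theta_k-\theta^*$ by a factor in
$[1-5\lambda,\,1-0.29\lambda]\subset(0,1)$. It stays in the interval and
increases $\ell$. By \eqref{eq:Gamma}, Lemma~\ref{lem:box} and induction,
\[
(\Gamma_{2j+2},\Gamma_{2j+3})
=F_{\epsilon_{2j},\epsilon_{2j+1}}(\Gamma_{2j},\Gamma_{2j+1})\in Q
\qquad(j\ge6).
\]
Hence $\theta_k\to\theta^*$ and $\epsilon_k\to\lambda$. The maps above are
$0.99$-contractions that converge uniformly to $F_{\lambda,\lambda}$, so
the pairs converge to its fixed point $(a_\lambda,b_\lambda)$. Since
$F_{\lambda,\lambda}-F_{0,0}=O(\lambda)$ on $Q$, we have
$a_\lambda+b_\lambda=3+O(\lambda)$. Consequently
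\[
\lim_{k\to\infty}|\theta_k-\theta^*|^{1/k}
=\sqrt{(1-\lambda a_\lambda)(1-\lambda b_\lambda)}
=1-\tfrac32\lambda+O(\lambda^2).
\]
\hfill$\square$

\end{document}
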